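# A CONVERGENCE THRESHOLD FOR THE LI–YE KRYLOV PROCESS WITH A RANDOMLY ORIENTED COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arnoldi-type process of Li and Ye projects $\lambda^2I-\lambda A-B$ onto subspaces generated by $A$ and $B$ together. We determine how fast these subspaces approach an eigenvector in the following model. The value $P$ of the polynomial at the target eigenvalue is a fixed normal matrix with simple, regularly distributed eigenvalues. The matrix $A$ is any matrix with simple eigenvalues, conjugated by a Haar unitary, and the starting vector is random. Let $1/\theta$ be the usual Krylov convergence factor for the null vector of $P$. For matrices of order about $n$ there is a threshold at $\theta=\sqrt2$. Above it, the eigenvector is found at dimension $n^{1/(2\log_2\theta)+o(1)}$. Below it, no fixed fraction $c<1$ of the whole space suffices: the error tends to a positive limit, which we compute. For an extreme eigenvalue of a Hermitian problem, under further hypotheses, we also find the exact order of the Ritz value error.

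**Key words.** quadratic eigenvalue problem, Krylov subspace, random matrix, orthogonal polynomials

**AMS subject classifications.** 65F15, 60B20, 42C05

## 1. Introduction

A projection method for the quadratic eigenvalue problem (QEP)

$$(\lambda^2I-\lambda A-B)x=0 \tag{1.1}$$

can only be as good as its subspace. The basic measure of quality is the angle between that subspace and the wanted eigenvector; see [6].

Li and Ye [9] build a subspace without linearizing (1.1). Starting from a unit vector $q_1$, step $j$ of their process orthogonalizes first $Aq_j$ and then $Bq_j$ against all earlier vectors, and appends each nonzero remainder after normalization. Write $\mathcal Q_N=\operatorname{span}\{q_1,\dots,q_N\}$. They prove a convergence bound when some combination of $A$ and $B$ has low rank. For unrelated $A$ and $B$ they expect slow convergence, and they report it for random matrices.

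How slow is it? The estimates in [9] and in the sequel by Hoffnung, Li, and Ye [5] bound the error from above. In general $\mathcal Q_N$ is only guaranteed to contain the products of about $\log_2N$ factors applied to $q_1$. But there are exponentially many such products, and an upper bound on the error cannot tell whether their number compensates for their low degree.

We answer the question for a model of unrelated coefficients. Let the matrices have order $n+1$, let $(\lambda_0,x)$ be the target eigenpair, and put

$$P=\lambda_0^2I-\lambda_0A-B,\qquad\text{so that }Px=0. \tag{1.2}$$

We fix $\lambda_0$ and a normal matrix $P$ with distinct eigenvalues. We take

$$A=UA_0U^*, \tag{1.3}$$

where $A_0$ is any matrix with distinct eigenvalues and $U$ is a Haar unitary, and we define $B$ by (1.2). The vector $q_1$ is uniform on the complex unit sphere and independent of $U$. Arithmetic is exact.

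Let $\varphi_N$ be the angle between $x$ and $\mathcal Q_N$. Let $1/\theta$ be the asymptotic factor by which polynomials in $P$ damp the other eigenvectors relative to $x$. Under the regularity assumptions of section 2.2 on the spectrum of $P$, we prove the following as $n\to\infty$.

- If $\theta>\sqrt2$, then $\varphi_N$ drops from $\pi/2$ to $0$ at $N=n^{\beta+o(1)}$, where $\beta=1/(2\log_2\theta)$.
- If $\theta<\sqrt2$ and $N\le cn$ with $c<1$ fixed, then $\cot^2\varphi_N$ has order $N/n$. This is the order achieved by a subspace chosen at random.
- If $\theta<\sqrt2$ and $N/n\to c\in(0,1)$, then $\varphi_N$ tends to a positive limit, given by a fixed point equation for a system of orthogonal polynomials.

None of this depends on $A_0$. When the nonzero spectrum of $P$ fills $[1/\kappa,1]$, the threshold is $\kappa=17+12\sqrt2\approx34$. By comparison, the Lanczos process on $P$ finds $x$ in $O(\log n)$ steps for every fixed $\kappa$.

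Random starts for one matrix were analyzed by Kuczyński and Woźniakowski [7] and, for blocks, by Tropp [13]. The lower bounds of Simchowitz, El Alaoui, and Recht [11] cover all matrix-vector algorithms and are logarithmic in $n$. Kuijlaars [8] treats a single Krylov sequence whose length is proportional to $n$. Here we meet the opposite regime, with proportionally many short sequences. Our main tool is that their natural basis has a condition number bounded independently of $n$. Chen et al. [2] bound the conditioning of random block Krylov matrices for more general spectra, with bounds that deteriorate with the depth and the dimension. We know of no earlier lower bound on the error of the Li–Ye process.

Section 2 finds the distribution of $\mathcal Q_N$. Section 3 proves the conditioning theorem and the threshold, and treats Ritz values. Section 4 computes the limiting angle, section 5 evaluates it in two examples, and section 6 concludes.

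**Notation.** $\|\cdot\|$ is the 2-norm, and $\|f\|_\Sigma$ is the maximum of $|f|$ on $\Sigma$. A Gaussian vector or matrix has independent standard complex normal entries. The letter $C$ denotes constants independent of $n$ and $N$. We write $X\asymp Y$ if $X/Y$ and $Y/X$ are bounded in probability as $n\to\infty$, where $N$ may depend on $n$. For a measure $\nu$ with orthonormal polynomials $\pi_0,\pi_1,\dots$, put

$$K_k(z;\nu)=\sum_{l<k}|\pi_l(z)|^2=\max_{\deg f<k}\frac{|f(z)|^2}{\int|f|^2\,d\nu}.$$

## 2. The process under a random orientation

### 2.1. Decomposition into chains

Let $g_i$, $i\in\{1,2,4,6,\dots\}$, be independent Gaussian vectors in $\mathbb C^{n+1}$, and define

$$v_1=g_1,\qquad v_{2j}=g_{2j},\qquad v_{2j+1}=Pv_j. \tag{2.1}$$

The next lemma adapts the invariance argument behind the tridiagonal models of Trotter [14] and of Dumitriu and Edelman [4].

**Lemma 2.1.** *For $N\le n+1$, the subspace $\mathcal Q_N$ has the same distribution as $\operatorname{span}\{v_1,\dots,v_N\}$.*

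*Proof.* When $Bq_j$ is processed, $q_j$ and $Aq_j$ already lie in the current subspace. So replacing $B$ by $P$ changes no $\mathcal Q_N$.

We first show that, almost surely, no remainder vanishes before the space is filled. It suffices that the first $n+1$ of the vectors

$$w_1=q_1,\qquad w_{2j}=Aw_j,\qquad w_{2j+1}=Pw_j$$

be independent. The rule $j\mapsto2j+1$ splits $\{1,\dots,n+1\}$ into chains. Give each chain of length $k$ its own $k$ eigenvectors of $P$, and start it at their sum. By the Vandermonde determinant, this gives a basis $(y_j)$ with $y_{2j+1}=Py_j$. In the same way there is a basis $(u_j)$ with $u_{2j}=A_0u_j$. If $Su_j=y_j$, then $A=SA_0S^{-1}$ and $w_1=y_1$ give $w_j=y_j$ for all $j$.

Thus $\det(w_1,\dots,w_{n+1})$ is a nonzero rational function of $(S,w_1)$. The unitary group is connected and Zariski dense in the general linear group, so the determinant is almost surely nonzero.

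Let $\mathcal U_j$ be the group of unitaries fixing $q_1,\dots,q_{2j-1}$. We claim that, given these vectors, the law of $A$ is invariant under conjugation by $\mathcal U_j$. This is true for $j=1$. Assume it for $j$, and replace $A$ by $VAV^*$, with $V$ an independent Haar element of $\mathcal U_j$. This replaces $q_{2j}$ by $Vq_{2j}$. Hence $q_{2j}$ is conditionally uniform on the unit sphere of $\mathcal Q_{2j-1}^\perp$.

Given $A$ and the value $q$ of $Vq_{2j}$, the law of $V$ is invariant under left multiplication by the stabilizer of $q$ in $\mathcal U_j$. So the law of $A$ given $q_1,\dots,q_{2j}$ is invariant under the unitaries fixing these vectors. Since $q_{2j+1}$ is determined by $q_1,\dots,q_{2j}$ and $P$, the claim follows for $j+1$.

Therefore $\mathcal Q_{2j}$ arises from $\mathcal Q_{2j-1}$ by adding a uniformly random direction, and $\mathcal Q_{2j+1}=\mathcal Q_{2j}+P\mathcal Q_j$. The spans of the vectors (2.1) obey the same rules. ∎

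Since $v_{2^l(i+1)-1}=P^lg_i$, we may take

$$\mathcal Q_N=\Big\{\sum_if_i(P)g_i:\ \deg f_i<k_i\Big\},\qquad k_i=\#\{l\ge0:2^l(i+1)\le N+1\}.$$

We call $k_i$ the length of chain $i$ and discard the chains of length zero. The greatest length is $m=\lfloor\log_2(N+1)\rfloor$. For $0\le l<m$, the number of chains longer than $l$ is

$$r_l=\Big\lfloor\frac{N+1}{2^{l+1}}+\frac12\Big\rfloor,\qquad\text{so that}\qquad\frac{N+1}{2^{l+2}}\le r_l\le\frac{N+1}{2^l}. \tag{2.2}$$

Choose coordinates in which $P=\operatorname{diag}(0,D)$ with $D=\operatorname{diag}(z_1,\dots,z_n)$, and split $g_i=(\gamma_i,h_i)$ accordingly. For a tuple $f=(f_i)$ with $\deg f_i<k_i$, put

$$Tf=n^{-1/2}\sum_if_i(D)h_i.$$

Whenever $T$ is injective,

$$\cot^2\varphi_N=\max_{f\ne0}\frac{|\sum_i\gamma_if_i(0)|^2}{n\,\|Tf\|^2}. \tag{2.3}$$

### 2.2. Assumptions on the spectrum

The numbers $z_s$ may depend on $n$. We assume that they lie in a fixed compact set $\Sigma\subset\mathbb C$. Put $\mu_n=\frac1n\sum_s\delta_{z_s}$. We assume that there is a probability measure $\mu$ on $\Sigma$, without atoms, such that the following hold.

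**(H1)** For each $\epsilon>0$ there is $C_\epsilon$ with $\|f\|_\Sigma^2\le C_\epsilon e^{\epsilon\deg f}\int|f|^2d\mu$ for all polynomials $f$.

**(H2)** $\mu_n\to\mu$ weakly, and $\int|f|^2d\mu_n\big/\int|f|^2d\mu\to1$ uniformly over nonzero $f$ of degree at most $\log_2n$.

Condition (H1) is the Bernstein–Markov property. It holds, for example, for Jacobi weights on an interval and for the uniform measure on a circle. Let $p_l$ be the orthonormal polynomials of $\mu$. Under (H1) they are bounded on $\Sigma$ by $n^{o(1)}$ for $l\le\log_2n$. Hoeffding's inequality then shows that independent samples from $\mu$ satisfy (H2) almost surely.

Let $M_l=\max\{|f(0)|:\deg f\le l,\ \|f\|_\Sigma\le1\}$. Since $M_{k+l}\ge M_kM_l$, we can define

$$\theta=\lim_{l\to\infty}M_l^{1/l}=\sup_{l\ge1}M_l^{1/l},$$

and we assume $\theta<\infty$. If $0\in\Sigma$, then $\theta=1$. If $\Sigma=[1/\kappa,1]$, Chebyshev polynomials give $\theta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. By (H1),

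$$M_{k-1}^2\le K_k(0;\mu)\le C_\epsilon e^{\epsilon k}\theta^{2k}. \tag{2.4}$$

These assumptions and the model (1.2)–(1.3) are in force from now on.

## 3. The threshold

### 3.1. A conditioning theorem

We show that different chains are orthogonal up to a constant factor, even when they fill most of the space. The weight $\omega$ below is needed only in section 3.3. Elsewhere $\omega=1$, and then (3.1) follows from (H1) and (H2).

**Theorem 3.1.** *Fix $0<c<1$ and let $N\le cn$. Let $\omega:\Sigma\to[0,1]$ be continuous and positive $\mu$-almost everywhere. Suppose that, for each $\epsilon>0$ and all large $n$,*

$$\|f\|_\Sigma^2\le C_\epsilon e^{\epsilon\deg f}\int|f|^2\omega\,d\mu_n\qquad(\deg f\le\log_2n). \tag{3.1}$$

*Then there are constants $\delta,L>0$ such that, with probability tending to one, all tuples $f$ satisfy*

$$\delta^2\sum_i\int|f_i|^2\omega\,d\mu_n\le\|\omega(D)^{1/2}Tf\|^2\le L^2\sum_i\int|f_i|^2\omega\,d\mu_n.$$

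*Proof.* We use two standard estimates, which follow from Gaussian concentration and a net argument [15, Chapters 4 and 6]. Let $G$ be Gaussian with $n$ rows and at most $t$ columns, where $t\le2n$. Let $\Lambda$ be a fixed $n\times n$ matrix, and let $Y$ be a fixed matrix with $n$ rows and at most $t$ columns. With probability at least $1-Ce^{-t}$,

$$\|G^*\Lambda G-(\operatorname{tr}\Lambda)I\|\le C\sqrt{nt}\,\|\Lambda\|,\qquad\|G^*Y\|\le C\sqrt t\,\|Y\|. \tag{3.2}$$

Let $\tilde p_l$ be the orthonormal polynomials of $\omega\mu_n$, and put $\Lambda_l=\omega(D)^{1/2}\tilde p_l(D)$. Then $\operatorname{tr}\Lambda_l^*\Lambda_{l'}=n\delta_{ll'}$, and (3.1) gives $\|\Lambda_l\|^2\le C2^{l/4}$. We must bound the singular values of the $n\times N$ matrix $W$ with columns $n^{-1/2}\Lambda_lh_i$, $l<k_i$.

*Step 1: the norm and the long chains.* Let $W_k$ consist of the columns from chains of length at least $k$. By (2.2), their number is

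$$kr_{k-1}+\sum_{k\le l<m}r_l\le t_k:=4kn2^{-k}.$$

For $1\le k\le m$ and large $n$ we have $4\log_2n\le t_k\le2n$. Write

$$W_k=[S_k,\ W_{k+1}],\qquad S_k=n^{-1/2}[\Lambda_0G_k,\dots,\Lambda_{k-1}G_k],$$

where $G_k$ collects the $h_i$ with $k_i=k$. It is independent of $W_{k+1}$. Apply (3.2) with $t=t_k$ to each block of $S_k^*S_k$ and of $S_k^*W_{k+1}$. Outside an event of probability $O(m^3n^{-4})$, we get for all $k$

$$\|S_k^*S_k-I\|\le\epsilon_k,\qquad\|S_k^*W_{k+1}\|\le\epsilon_k\|W_{k+1}\|,\qquad\epsilon_k=Ck^{3/2}2^{-k/4}.$$

Put $E_k=\|W_k^*W_k-I\|$ and $E_{m+1}=0$. Since $\|W_{k+1}\|\le1+E_{k+1}$, we obtain

$$1+E_k\le(1+2\epsilon_k)(1+E_{k+1})\le\prod_{j\ge k}(1+2\epsilon_j).$$

The product converges. So $\|W\|\le L$ for a constant $L\ge1$, and there is a constant $k_0$ such that all singular values of $W_{k_0}$ are at least $1/2$.

*Step 2: vectors carried by the long chains.* As in Litvak et al. [10], we split the unit sphere into two parts. Write a unit coefficient vector as $f=(f',f'')$, where $f'$ belongs to the chains shorter than $k_0$. Let $\eta=1/(8L)$. If $\|f'\|\le\eta$, then on the event of Step 1

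$$\|Wf\|\ge\tfrac12\|f''\|-L\eta\ge\tfrac14.$$

*Step 3: the other vectors.* Fix $f$ with $\|f'\|>\eta$. The entries of $Wf$ are independent centered complex normals. Entry $s$ has variance at least $\omega(z_s)u(z_s)/n$, where $u=\sum_{k_i<k_0}|f_i|^2$. Moreover $\|u\|_\Sigma\ge\eta^2$.

Fix $c<c'<1$. We claim that there is $\sigma>0$, independent of $f$, such that $\mu_n\{\omega u>\sigma\}\ge c'$ for all large $n$. To prove it, we may scale $u$ down until $\|u\|_\Sigma=\eta^2$. Sums of squared moduli of polynomials of degree less than $k_0$ with this norm form a compact set. So a sequence of counterexamples, with $\sigma\to0$ and $n\to\infty$, has a subsequence converging uniformly to such a sum $u$. This limit has finitely many zeros, so $\mu\{\omega u>\sigma_0\}>c'$ for some $\sigma_0>0$. Weak convergence gives the same inequality for $\mu_n$ when $n$ is large, a contradiction.

Thus $M=\lceil c'n\rceil$ entries of $Wf$ have variance at least $\sigma/n$. Multiplying the maximum of their joint density by the volume of a ball gives

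$$\Pr\{\|Wf\|\le2\delta\}\le\frac{(4\delta^2n/\sigma)^M}{M!}\le(C\delta)^{2M}.$$

This part of the sphere contains a $(\delta/L)$-net with at most $(3L/\delta)^{2N}$ points. Since $c'>c$, we can fix $\delta\le1/4$ so small that $(3L/\delta)^{2N}(C\delta)^{2M}\to0$. With probability tending to one, $\|Wf\|>2\delta$ on the net and $\|W\|\le L$. Then $\|Wf\|\ge\delta$ on this whole part of the sphere. ∎

### 3.2. The order of the angle

**Theorem 3.2.** *Fix $0<c<1$. For $1\le N\le cn$,*

$$\cot^2\varphi_N\asymp\frac1n\sum_iK_{k_i}(0;\mu)\asymp\frac Nn\sum_{l=0}^{m-1}2^{-l}|p_l(0)|^2. \tag{3.3}$$

*Proof.* By Theorem 3.1 and (H2), we may replace $\|Tf\|^2$ in (2.3) by $\sum_i\int|f_i|^2d\mu$ at the cost of a constant factor. The maximum then equals

$$\frac1n\sum_i|\gamma_i|^2K_{k_i}(0;\mu).$$

Any convex combination $X$ of the $|\gamma_i|^2$ has $\mathbb EX=1$, and Jensen's inequality gives $\mathbb EX^{-1/2}\le\mathbb E|\gamma_1|^{-1}<\infty$. So $X\asymp1$, which proves the first relation. The second follows from (2.2), because $\sum_iK_{k_i}(0;\mu)=\sum_{l<m}r_l|p_l(0)|^2$. ∎

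The last sum in (3.3) explains the threshold. One more degree amplifies the squared component along $x$ by about $\theta^2$, but only half as many chains reach that degree.

**Corollary 3.3.**

1. *If $\theta<\sqrt2$, then $\cot^2\varphi_N\asymp N/n$ for $1\le N\le cn$, with any fixed $c<1$.*
2. *If $\theta>\sqrt2$, let $\beta=1/(2\log_2\theta)$ and fix $\epsilon>0$. In probability, $\varphi_N\to\pi/2$ when $N\le n^{\beta-\epsilon}$, and $\varphi_N\to0$ when $N\ge n^{\beta+\epsilon}$.*

*Proof.* The last sum in (3.3) lies between $\max\{1,2^{-m}K_m(0;\mu)\}$ and $\sum_{l<m}2^{-l}K_{l+1}(0;\mu)$. By (2.4), it is bounded in case 1 and equals $(\theta^2/2)^me^{o(m)}$ in case 2. In case 2 the right side of (3.3) is therefore $N^{1/\beta+o(1)}/n$ as $N\to\infty$. The claim follows because $\varphi_N$ is nonincreasing in $N$. ∎

For every $A$, the subspace $\mathcal Q_N$ contains $q_1,Pq_1,\dots,P^{m-1}q_1$, and these $m$ vectors alone achieve the exponent $\beta$. Under a random orientation the other $N-m$ vectors do not improve it.

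### 3.3. Ritz values in the Hermitian case

Let $A_0$ be Hermitian, with $\|A_0\|\le a<2\lambda_0$ for fixed real $a$ and $\lambda_0$. Let $\Sigma=[\alpha,1]$ with $0\le\alpha<1$. Then $B$ is Hermitian, and $\lambda_0$ is the largest real eigenvalue of (1.1). In place of (H1) and (H2), assume the following.

**(J)** The density of $\mu$ lies between two positive multiples of a Jacobi weight on $\Sigma$. The distribution functions of $\mu_n$ and $\mu$ differ uniformly by $O(n^{-\epsilon})$ for some $\epsilon>0$.

The Ritz values are the $2N$ eigenvalues of the projection of (1.1) onto $\mathcal Q_N$. Let $\Delta_N$ be the distance from $\lambda_0$ to the nearest one.

**Theorem 3.4.** *Under these hypotheses, fix $0<c<1$ and let $2\le N\le cn$.*

1. *If $\alpha=1/\kappa>0$, then $\Delta_N\asymp n/(n+s_N)$, where*

$$s_N=\begin{cases}N^{2\log_2\theta},&\kappa<17+12\sqrt2,\\ N\log N,&\kappa=17+12\sqrt2,\\ N,&\kappa>17+12\sqrt2.\end{cases}$$

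2. *If $\alpha=0$, then $\Delta_N\asymp1/\log^2N$.*

*Proof.* We use three facts about orthonormal Jacobi polynomials on $\Sigma$ [12, Theorems 7.32.1, 8.21.7, and 8.1.2]:

- Their maxima on $\Sigma$ grow at most like a power of the degree $l$.
- If $\alpha>0$, their moduli at $0$ have exact order $\theta^l$.
- If $\alpha=0$, their smallest zeros have exact order $l^{-2}$.

Let $\omega=1$ or $\omega(z)=z$. The first fact gives $\|f\|_\Sigma^2\le C(l+1)^C\int|f|^2\omega\,d\mu$ for $\deg f\le l$. The total variation of $|f|^2\omega$ on $\Sigma$ is at most $C(l+1)\|f\|_\Sigma^2$. Integration by parts and (J) therefore give

$$\int|f|^2\omega\,d\mu_n=(1+o(1))\int|f|^2\omega\,d\mu$$

uniformly for $l\le\log_2n$. So (H1) and (H2) hold, and so does (3.1) for both weights.

Let $A_N$ and $P_N$ be the projections of $A$ and $P$, and let $\tau\ge0$ be the smallest eigenvalue of $P_N$. The projected polynomial is

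$$P_N+(\lambda-\lambda_0)\big((\lambda+\lambda_0)I-A_N\big).$$

Its coefficients are bounded, so $\Delta_N\le C$. It is singular at each Ritz value, so $\tau\le\Delta_N(\Delta_N+2\lambda_0+a)$.

Conversely, put $b=2\lambda_0-a$. At $\lambda=\lambda_0-s$ with $s\ge0$, the smallest eigenvalue of this Hermitian matrix is at most $\tau-s(b-s)$. If $\tau\le b^2/4$, this is nonpositive at $s=2\tau/b$, and continuity gives $\Delta_N\le2\tau/b$. Otherwise $\Delta_N\le C\le4C\tau/b^2$. Hence $\Delta_N\asymp\tau$.

If $\alpha>0$, then $\alpha\sin^2\varphi_N\le\tau\le\sin^2\varphi_N$. Replacing $\mu$ by the Jacobi weight changes each $K_k(0;\mu)$ by a bounded factor. So (3.3) and the second fact give

$$\cot^2\varphi_N\asymp\frac Nn\sum_{l<m}(\theta^2/2)^l\asymp\frac{s_N}n,$$

since $\theta=\sqrt2$ exactly when $\kappa=17+12\sqrt2$. This proves part 1.

If $\alpha=0$, then $\theta=1$, and $\cot\varphi_N$ is bounded in probability. The component along $x$ therefore changes the norms of vectors in $\mathcal Q_N$ by a factor bounded in probability. Theorem 3.1, applied with both weights, gives

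$$\tau\asymp\min_f\frac{\|D^{1/2}Tf\|^2}{\|Tf\|^2}\asymp\min_{\deg g<m}\frac{\int z|g|^2d\mu}{\int|g|^2d\mu}.$$

For the Jacobi weight, the last minimum is the smallest zero of the polynomial of degree $m$. The third fact proves part 2. ∎

## 4. The limit below the threshold

Fix $0<c<1$. For a measure $\nu$ on $\Sigma$ with orthonormal polynomials $\pi_l$, define

$$\Phi_\nu(z)=c\sum_{k\ge1}2^{-k-1}K_k(z;\nu)=c\sum_{l\ge0}2^{-l-1}|\pi_l(z)|^2.$$

**Theorem 4.1.** *Suppose that $\theta<\sqrt2$ and $N/n\to c\in(0,1)$. Among the measures bounded below by a positive multiple of $\mu$, there is exactly one solution $\nu$ of*

$$d\nu=\frac{d\mu}{1+\Phi_\nu}. \tag{4.1}$$

*Moreover, $\Phi_\nu(0)$ is finite and $\cot^2\varphi_N\to\Phi_\nu(0)$ in probability.*

The proof uses the leave-one-out method of random matrix theory [1] twice, first removing a chain and then a row.

*Proof. Step 1: uniqueness.* Let $\nu=w\mu$ and $\nu'=w'\mu$ be two such solutions, and let $t=\operatorname{ess\,sup}w/w'$. From $\nu\le t\nu'$ we get $\Phi_\nu\ge\Phi_{\nu'}/t$, so

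$$\frac w{w'}\le t\,\frac{1+\Phi_{\nu'}}{t+\Phi_{\nu'}}.$$

The function $\Phi_{\nu'}=1/w'-1$ is essentially bounded. If $t>1$, the right side has essential supremum less than $t$, a contradiction. So $w\le w'$, and by symmetry $w=w'$.

*Step 2: a limiting measure.* Let $\Pi$ be the orthogonal projector onto $(\operatorname{ran}T)^\perp$, and put

$$\nu_n=\frac1n\sum_s\Pi_{ss}\delta_{z_s}.$$

Pass to any subsequence along which $\mathbb E\nu_n$ converges weakly to a measure $\nu$. Then $\nu\le\mu$ and $\nu$ has mass $1-c$, so its support is infinite. By Step 1, it suffices to prove the assertions for this $\nu$ along the subsequence.

Let $\Pi_i$ be the projector obtained by omitting chain $i$. It is independent of $h_i$, and $\Pi_i-\Pi$ is a projector of rank at most $k_i$. For continuous $\psi$, the Efron–Stein inequality gives

$$\operatorname{Var}\int\psi\,d\nu_n\le C\|\psi\|_\Sigma^2\,n^{-2}\sum_ik_i^2=O(1/n).$$

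Hence $\nu_n\to\nu$ weakly in probability.

*Step 3: removing a chain.* Let $V(z)f=(f_i(z))_i$ and

$$\Xi(z)=\tfrac1nV(z)(T^*T)^{-1}V(z)^*.$$

By (2.3), $\cot^2\varphi_N=\gamma^T\Xi(0)\bar\gamma$, and $\gamma=(\gamma_i)$ is independent of $\Xi$. We claim that for each $\epsilon>0$

$$\sup_{z\in\Sigma\cup\{0\}}\Pr\big\{|\gamma^T\Xi(z)\bar\gamma-\Phi_\nu(z)|>\epsilon\big\}\to0. \tag{4.2}$$

Fix $\theta^2<\rho<2$. By (H1) and (2.4), $K_k(z;\mu)\le C\rho^k$ on $\Sigma\cup\{0\}$. On the event $\mathcal E$ of Theorem 3.1, which does not involve $\gamma$, we therefore have

$$0\preceq\Xi(z)\preceq\frac Cn\operatorname{diag}(\rho^{k_i}). \tag{4.3}$$

So $\operatorname{tr}\Xi(z)\le C$ by (2.2), and $\|\Xi(z)\|\le C\rho^m/n\to0$. Given $T$, the quadratic form in (4.2) has mean $\operatorname{tr}\Xi(z)$ and variance $\operatorname{tr}\Xi(z)^2\to0$. It remains to find the limit of the trace.

Minimizing $\|Tf\|$ over the polynomials of the other chains gives

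$$n\,\Xi_{ii}(z)=\max_f\frac{|f_i(z)|^2}{\|Tf\|^2}=\max_{\deg g<k_i}\frac{|g(z)|^2}{n^{-1}\|\Pi_ig(D)h_i\|^2}.$$

Fix $k_i=k$ and $g$. Given $\Pi_i$, the last denominator has variance $O(1/n)$ and mean

$$n^{-1}\operatorname{tr}\big(\Pi_i|g|^2(D)\big)=\int|g|^2d\nu_n+O(1/n).$$

As a quadratic form on the polynomials of degree less than $k$, it therefore converges in probability to the positive definite form $\int|g|^2d\nu$. Thus $n\,\Xi_{ii}(z)\to K_k(z;\nu)$ in probability, uniformly in $z\in\Sigma\cup\{0\}$.

The chains of length $k$ are exchangeable, and by (2.2) there are $(c2^{-k-1}+o(1))n$ of them. On $\mathcal E$ each $n\,\Xi_{ii}(z)$ is at most $C\rho^k$. By bounded convergence, their contribution to the trace tends to $c2^{-k-1}K_k(z;\nu)$. We also obtain $K_k(z;\nu)\le C\rho^k$, so $\Phi_\nu$ is finite and continuous on $\Sigma\cup\{0\}$. By (4.3), the chains longer than $k$ contribute $O((\rho/2)^k)$ in total. Letting $k\to\infty$ proves (4.2).

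*Step 4: removing a row.* We have

$$\Pi_{ss}=\frac1{1+\cot^2\angle(e_s,\operatorname{ran}T)}.$$

This cotangent is given by (2.3) with row $s$ of $T$ deleted, with $z_s$ in place of $0$, and with the $s$th entries of the $h_i$ in place of the $\gamma_i$.

Take any sequence $s=s(n)$. The remaining $n-1$ eigenvalues still satisfy (H2), since (H1) gives $\|f\|_\Sigma^2/n=o(1)\int|f|^2d\mu$ for the degrees concerned. The new projector, bordered by zeros, projects onto $(\operatorname{ran}T)^\perp\cap e_s^\perp$. It differs from $\Pi$ by a projector of rank at most one, so it has the same limiting measure $\nu$. Hence (4.2) applies to the reduced system at $z=z_s$. Because the sequence $s(n)$ was arbitrary,

$$\max_s\ \mathbb E\Big|\Pi_{ss}-\frac1{1+\Phi_\nu(z_s)}\Big|\to0.$$

Since $\Phi_\nu$ is continuous on $\Sigma$, this proves (4.1) and shows that $\nu$ dominates a positive multiple of $\mu$. Finally, (4.2) at $z=0$ gives the limit of the angle. ∎

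## 5. Examples

We solve (4.1) in two cases. In both, $1<\theta<\sqrt2$, $N/n\to c\in(0,1)$, and the eigenvalues satisfy (H2).

### 5.1. A circle

Let $\mu$ be uniform on the circle $|z-\theta|=1$, so that $M_l=\theta^l$. For $\nu=(1-c)\mu$ we have $\pi_l=(z-\theta)^l/\sqrt{1-c}$, and $\Phi_\nu=c/(1-c)$ on the circle. So this measure solves (4.1), and

$$\cot^2\varphi_N\to\frac c{(1-c)(2-\theta^2)}.$$

For $\theta=1.2$ and $c=0.9$, the limit of $\sin\varphi_N$ is about $0.24$. This error remains after nine tenths of a full basis has been computed.

### 5.2. The semicircle law

Let $\mu$ be the semicircle law with radius $2$ and center $\theta+\theta^{-1}$. Its support has convergence factor $1/\theta$. Define

$$F_s(t)=\sum_{k\ge0}\frac{s^k}{\prod_{j=1}^k(1-2^{-j})(1-2^{-j}t)},\qquad R_c=\prod_{j\ge0}(1-2^{-j}c).$$

**Theorem 5.1.** *For this $\mu$, in probability,*

$$\sin^2\varphi_N\to\frac1{R_c\,F_c(\theta^2)\,F_c(\theta^{-2})}.$$

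*Proof.* Use the variable $y=\theta+\theta^{-1}-z$. Let $J$ be the infinite Jacobi matrix with zero diagonal and off-diagonal entries $a_l=(1-2^{-l}c)^{1/2}$, $l\ge1$. Let $\nu$ be $1-c$ times its spectral measure. It is supported in $[-2,2]$, and $\pi_0^2=1/(1-c)$.

Induction with the three-term recurrence gives

$$\Psi_k:=1+c\sum_{l\le k}2^{-l-1}\pi_l^2=a_{k+1}^2(\pi_k^2+\pi_{k+1}^2)-a_{k+1}y\,\pi_k\pi_{k+1}. \tag{5.1}$$

This identity and the limit that follows are instances of the trace formula of Dombrowski and Nevai [3]. For a polynomial $\psi$, the integrals $\int\psi\,\pi_k\pi_l\,d\nu$ are the entries of $\psi(J)$. Since $a_l\to1$, (5.1) yields

$$\int\psi\,\Psi_k\,d\nu\to\frac1{2\pi}\int_0^{2\pi}\psi(2\cos t)(2-2\cos^2t)\,dt=\int\psi\,d\mu.$$

By monotone convergence, $(1+\Phi_\nu)\,d\nu=d\mu$.

Next let $y=\zeta+\zeta^{-1}$ with $|\zeta|=1$ and $\zeta\ne\pm1$. The monic orthogonal polynomials satisfy

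$$u_{l+1}=yu_l-(1-2^{-l}c)u_{l-1}\quad(l\ge0),\qquad u_{-1}=0,\quad u_0=1,$$

and their squared norms tend to $R_c$. Comparing powers of $c$ shows that $u_l^\pm=\zeta^{\pm l}F_{2^{-l-1}c}(\zeta^{\pm2})$ solve the same recurrence. The quantity $u_{l+1}^+u_l^--u_l^+u_{l+1}^-$ is multiplied by $1-2^{-l}c$ at step $l$ and tends to $\zeta-\zeta^{-1}$. So it equals $(\zeta-\zeta^{-1})/R_c$ at $l=-1$. Expanding $u_l$ in these two solutions gives

$$\pi_l=R_c^{1/2}\,\frac{\zeta^{l+1}F_c(\zeta^{-2})-\zeta^{-l-1}F_c(\zeta^2)}{\zeta-\zeta^{-1}}+o(1).$$

Substitution in (5.1) yields

$$1+c\sum_{l\ge0}2^{-l-1}\pi_l(y)^2=R_cF_c(\zeta^2)F_c(\zeta^{-2}). \tag{5.2}$$

The right side is bounded on $|\zeta|=1$. So $\nu$ dominates a positive multiple of $\mu$ and is the measure of Theorem 4.1.

By (H1) and Bernstein's bound for polynomials off an interval,

$$|\pi_l(y)|\le C_\epsilon e^{\epsilon l}\max\{|\zeta|,|\zeta|^{-1}\}^l\qquad(\zeta\neq0).$$

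Both sides of (5.2) are therefore analytic for $2^{-1/2}<|\zeta|<2^{1/2}$, and they agree there. Setting $\zeta=\theta$ completes the proof. ∎

In both examples the threshold appears as a simple pole of the limit of $\cot^2\varphi_N$ at $\theta^2=2$.

## 6. Conclusions

Under a random orientation of $A$, the Li–Ye subspace is a sum of independent Krylov spaces of $P$ whose lengths follow a geometric law. For normal $P$ with regularly distributed spectrum, a vanishing fraction of the space suffices to find the eigenvector when $\theta>\sqrt2$. No fixed fraction below one suffices when $\theta<\sqrt2$. This confirms the slow convergence that Li and Ye expected, and it is consistent with their use of a shift-and-invert transformation for unrelated random matrices.

Our proofs do not cover nonnormal $P$, sparse random coefficients, or the final stage $N/n\to1$.
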